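# Instance-Optimal Partitioning of Random Graphs with General Degree Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a planted partition can be recovered from a random graph with given expected degrees. Coja-Oghlan and Lanka gave an algorithm that sees only the graph and misclassifies at most $n\ln\bar w/\bar w^{0.98}$ vertices, where $\bar w$ is the average weight. Later work found the minimax exponent of the error for growing degrees. We determine the smallest possible error itself, for each individual weight sequence. For a positive density matrix, our polynomial time algorithm makes at most $1+o(1)$ times as many mistakes as the best procedure that knows the model parameters and has unlimited running time, plus a polylogarithmic term. Its input is the graph alone. The result holds for all average degrees above a constant, and the two classes may have different, heavy-tailed degree distributions. No lower bound on the weights is needed, except to classify isolated vertices, where some such bound is necessary.

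## 1 Introduction

Random graphs with a planted partition are a standard test for clustering algorithms. In the simplest models all vertices of a class have the same expected degree. Since degrees in real networks vary widely, one often gives each vertex a weight that scales its edge probabilities. An algorithm then faces $n$ unknown parameters, and in a sparse graph most of them cannot be estimated consistently.

Coja-Oghlan and Lanka [8] showed that most of the partition can nevertheless be recovered from the graph alone, even when the average degree is bounded. Their error bound decays polynomially in the average degree. Exponential bounds have since been proved, and their exponent is optimal in the minimax sense [10]. A minimax exponent, however, leaves an unbounded factor in the number of errors undetermined. It also describes only the least favorable allocation of weights to classes. If the classes have different degree distributions, then the degree of a vertex is evidence about its class, and the error can be exponentially smaller.

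In this paper we show that a single efficient algorithm is asymptotically as accurate as the best procedure designed for the instance at hand. The comparison is sharp in the leading constant, and it covers bounded and growing degrees alike. The algorithm does not estimate individual weights. It passes messages along the edges and learns from the graph how much each message should be trusted.

Section 2 defines the model and states the result, and Section 3 compares it with earlier work. The algorithm and all proofs are in Section 4.

## 2 The random graph model and the main result

We use the model of [8]. Let $V=\{1,\dots,n\}$ be partitioned into $V_1,V_2$, and let $\psi(u)$ be the index of the class of $u$. Let $\Phi=(\phi_{ij})$ be a fixed symmetric non-negative $2\times2$ matrix of full rank. Each vertex has a weight $w_u>0$. We write $\bar w$ for the average weight and $w(X)=\sum_{u\in X}w_u$, and we use the same notation for other vertex weights. The simple graph $G$ contains each edge $\{u,v\}$ independently with probability
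$$p_{uv}=\phi_{\psi(u)\psi(v)}\frac{w_uw_v}{\bar wn},$$
which is assumed to be at most 1. We define $p_{uu}$ by the same formula and put
$$\mu_u=\sum_{v\in V}p_{uv},\qquad P_{ij}=\frac{\phi_{ij}w(V_j)}{\phi_{i1}w(V_1)+\phi_{i2}w(V_2)},\qquad H=1-\sqrt{P_{11}P_{21}}-\sqrt{P_{12}P_{22}}.$$
Thus $\mu_u$ is essentially the expected degree of $u$, and $P_{ij}$ is the share of it that goes to $V_j$ when $u\in V_i$.

For $\hat\psi:V\to\{1,2\}$ and $k\in\{0,1\}$, let $\mathrm{err}_k(\hat\psi)$ be the number of vertices of degree at least $k$ on which $\hat\psi$ and $\psi$ differ, minimized over the two ways of naming the classes. So $\mathrm{err}_0$ counts all vertices, and $\mathrm{err}_1$ ignores the isolated ones.

A randomized procedure $\mathcal B$ is *invariant* if it ignores vertex names. That is, $\mathcal B(\pi G)\circ\pi$ has the same distribution as $\mathcal B(G)$ for every graph $G$ and every permutation $\pi$ of $V$. Our benchmark is
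$$\mathrm{OPT}_k=\inf_{\mathcal B\text{ invariant}}\mathbf E\big[\mathrm{err}_k(\mathcal B(G))\big].$$
The infimum is taken after the instance is fixed. Hence $\mathcal B$ may depend on $\Phi$ and on the list of weights in each class, and it need not be efficient.

**Theorem 1.** *There are an absolute constant $c$ and a randomized polynomial time algorithm $\mathcal A$, whose only input is the graph, with the following property. Fix $\Phi$ and $0<\varepsilon,\delta<1$, and let $C=C(\Phi,\varepsilon,\delta)$ be large enough. Suppose that*

- **A1.** *$w(V_1),w(V_2)\ge\delta\bar wn$,*
- **A2.** *$w_u\le\bar wn^{1-\varepsilon}$ for all $u$, and*
- **A3.** *$\bar w\ge C$.*

*Let $k=1$. If $w_u\ge\varepsilon\bar w$ for all $u$, then $k=0$ is allowed as well. With probability $1-n^{-\omega(1)}$ the output $\hat\psi=\mathcal A(G)$ satisfies the following.*

1. *If all entries of $\Phi$ are positive, then*
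$$\mathrm{err}_k(\hat\psi)\le(1+o(1))\,\mathrm{OPT}_k+\ln^cn.$$
2. *For every $\Phi$ we have $\mathrm{err}_k(\hat\psi)\le\mathrm{OPT}_k+o(n)$.*
3. *For every $\Phi$ we have*
$$\mathrm{err}_k(\hat\psi)\le(1+o(1))\prod_{i=1}^2\Big(\sum_{u\in V_i}e^{-(1-\varepsilon)H\mu_u}\Big)^{1/2}+\ln^cn.$$

*The asymptotics are for $n\to\infty$, uniformly in the partition and the weights.*

The same bounds hold in expectation. We can make $\mathcal A$ invariant by renaming the vertices at random, so the leading constant in item 1 is best possible.

Theorem 1 of [8] assumes $|V_i|\ge\delta n$, $\varepsilon\bar w\le w_u\le n^{1-\varepsilon}$ and $\bar w\ge C$. These conditions imply ours with $k=0$ and with $\varepsilon\delta$ in place of $\delta$. Item 3 then replaces the bound $n\ln\bar w/\bar w^{0.98}$ by $ne^{-\Omega(\bar w)}+\ln^cn$. If moreover $\bar w$ is bounded, then both classes contain linearly many isolated vertices and $\mathrm{OPT}_0=\Omega(n)$. In this case item 2 gives the factor $1+o(1)$ even when $\Phi$ has zero entries.

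The case $k=0$ does require a lower bound on the weights. Give weight $\ln^2n$ to $n/6$ vertices of $V_1$ and to $n/3$ vertices of $V_2$. Give weight $n^{-2}$ to the other $n/2$ vertices, and put them either all in $V_1$ or all in $V_2$. The two graph distributions have total variation distance $o(1)$, so every algorithm makes $\Omega(n)$ errors in expectation on one of them. Yet $\mathrm{OPT}_0=o(n)$ for both, since a procedure that knows the instance can add the isolated vertices to the smaller or the larger class, as appropriate.

Because of the additive term, item 1 does not locate the threshold for exact recovery. We also do not prove item 1 when $\Phi$ has a zero entry. The algorithm is designed for the proof rather than for practical use.

## 3 Related work

The model adds a planted partition to the Chung–Lu graph. It was studied by Dasgupta, Hopcroft and McSherry [9] and is now usually called the degree-corrected block model, after Karrer and Newman [15]. The spectral algorithms of [6, 9] need growing degrees. Bounded average degrees are covered by [8] and by the convex relaxation of Chen, Li and Xu [7], with polynomially decaying error bounds. Gulikers, Lelarge and Massoulié [14] studied when one can beat random guessing, and Arts [4] studies exact recovery in a Poisson version of the model.

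The closest result for general weights is that of Gao, Ma, Zhang and Zhou [10]. For two balanced assortative classes, their minimax error rate is $(n^{-1}\sum_ue^{-H\mu_u})^{1+o(1)}$ in our notation, provided that it tends to zero. They attain it in polynomial time under further conditions. They also allow many classes and a vanishing contrast between the densities, which we do not. Their rate involves the arithmetic mean of the two class sums, whereas item 3 has the geometric mean. For example, let $|V_1|=|V_2|$, $\phi_{11}=\phi_{22}=3/2$, $\phi_{12}=1/2$ and $1\ll\bar w\ll\ln n$. Give weight $\bar w$ to all of $V_1$, and weights $\bar w/2$ and $3\bar w/2$ to the two halves of $V_2$. The minimax rate is $e^{-(1/2+o(1))H\bar w}$, while item 3 gives $e^{-(3/4-o(1))H\bar w}$.

Sharper results are known for the ordinary block model, which has no weights. For growing degrees, optimal exponents and thresholds appear in [2, 16]. Zhou and Li [24] and, recently, Zhou [23] come within a constant factor of an oracle. For bounded degrees and two symmetric classes, Mossel, Neeman and Sly [17] attain the optimal error fraction when the signal is strong, and Yu and Polyanskiy [22] removed that restriction. Mossel and Xu [18] treat classes with different average degrees. All these models have boundedly many parameters. Theorem 1 gives the factor $1+o(1)$ in both degree regimes with $n$ unknown weights. That class-dependent degree distributions can help in classification was observed by Zhu, Yan and Moore [25].

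Our proofs use several known ideas. Refining a rough partition on held-out vertices is the strategy of [10, 17]. The rough partition uses the cut norm, following Guédon and Vershynin [13], applied to the modularity matrix as in [7]. Contraction arguments for channels based on the Bhattacharyya coefficient appear in [1]. The calibration step is the moment method for binomial mixtures [5]. The final decision is in the spirit of Robbins' compound decision theory [20], and invariant oracles serve as benchmarks in [12, 19]. Isolated vertices are treated by extrapolation as in Good and Toulmin [11], with Chebyshev polynomials as in Wu and Yang [21].

## 4 The algorithm and its analysis

From now on the hypotheses of Theorem 1 are in force, $k$ is fixed, and $n$ is large.

### 4.1 Notation and preliminaries

Implicit constants depend only on $\Phi,\varepsilon,\delta$. Let $L=\lceil\ln n\rceil$. The exponent in $L^{O(1)}$ is always absolute. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All our bounds are uniform, so we may intersect polynomially many such events. We write $\mathrm{Po}(x;d)=e^{-x}x^d/d!$.

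**Fact 2** (Bernstein's inequality). *Let $X$ be a sum of independent variables $X_u$ with $|X_u|\le b$ and $\sum_u\mathbf EX_u^2\le v$. Then*
$$\Pr[|X-\mathbf EX|\ge x]\le2\exp\Big(-\frac{x^2}{2v+4bx/3}\Big).$$
*In particular, $|X-\mathbf EX|\le L\sqrt v+L^2b$ w.o.p. If $b\le L^{O(1)}$ and $v\le L^{O(1)}x$, this is at most $x/L+L^{O(1)}$.*

For a matrix $M$, let $\|M\|$ be the maximum of $x^tMx'$ over vectors $x,x'$ with entries $\pm1$.

**Fact 3** (Alon and Naor [3]). *There are an absolute constant $c_0>0$ and a deterministic polynomial time algorithm that, given $M$, finds $\pm1$ vectors $x,x'$ with $x^tMx'\ge c_0\|M\|$.*

Put $\theta_v=w_v/w(V_{\psi(v)})$ and $\lambda=\det P=P_{11}-P_{21}$.

**Lemma 4.** *We have $p_{uv}=\mu_uP_{\psi(u)\psi(v)}\theta_v$, $\mu_u=\Theta(w_u)$, $\theta_v=\mu_v/\mu(V_{\psi(v)})=O(n^{-\varepsilon})$, $|\lambda|=\Omega(1)$ and $H=\Omega(1)$. If $\Phi$ is positive, then $p_*=\min_{i,j}P_{ij}=\Omega(1)$.*

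*Proof.* For $u\in V_i$ we have $\mu_u/w_u=\sum_j\phi_{ij}w(V_j)/(\bar wn)$. The claims follow from A1, A2, $\det\Phi\ne0$ and $(1-H)^2\le1-\lambda^2$. □

By Fact 2 and Lemma 4, independent variables $X_u\in[0,1]$ satisfy
$$\sum_u\theta_u(X_u-\mathbf EX_u)=\pm n^{-\Omega(1)}\quad\text{w.o.p.}\tag{1}$$

A *channel* $W=(W_1,W_2)$ is a pair of probability distributions on a countable set. It describes an observation whose law depends on the class. For $\alpha,\beta\ge0$ define
$$B_W(\alpha,\beta)=\sum_s\min\{\alpha W_1(s),\beta W_2(s)\},\qquad Z(W)=\sum_s\sqrt{W_1(s)W_2(s)}.$$
Thus $B_W(\alpha,\beta)$ is the least cost of guessing the class from the observation, when errors on the two classes cost $\alpha$ and $\beta$. It is homogeneous in $(\alpha,\beta)$, and monotone and 1-Lipschitz in each argument. It is at most $\min\{\alpha,\beta,\sqrt{\alpha\beta}Z(W)\}$. We measure how much worse $W$ is than $W'$ by
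$$\Delta(W,W')=\sup_{\alpha,\beta>0}\frac{\max\{0,\ B_W(\alpha,\beta)-B_{W'}(\alpha,\beta)\}}{\sqrt{\alpha\beta}}\in[0,1].$$
This quantity obeys the triangle inequality. To convert additive errors into bounds on $\Delta$ we use
$$\min\{x(\alpha+\beta),\alpha,\beta\}\le\sqrt{2x\alpha\beta}.\tag{2}$$

Let $(PW)_i=\sum_jP_{ij}W_j$, and let $Q^d$ denote $d$ independent observations from a channel $Q$. Put
$$N_i(d)=\sum_{u\in V_i}\mathrm{Po}(\mu_u;d),\qquad q_i(d)=\sum_{u\in V_i}\theta_u\mathrm{Po}(\mu_u;d).$$
Let $\mathcal TW$ be the channel that, in class $i$, draws $d$ from $q_i$ and outputs a word with law $(PW)_i^d$. Finally, let
$$R(W)=\sum_{d\ge k}B_{(PW)^d}\big(N_1(d),N_2(d)\big).$$
Informally, suppose that each neighbor of a vertex is observed through $W$. Then $\mathcal TW$ is what the vertex can pass on, and $R(W)$ is the number of errors of an ideal classifier.

Call $W$ *good* if the total variation distance between $W_1$ and $W_2$ is at least $1/2$, that is, if $B_W(1,1)\le1/2$. The distance for $PW$ is then at least $|\lambda|/2$, so
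$$Z(PW)\le z:=\sqrt{1-\lambda^2/4}=1-\Omega(1).$$

**Lemma 5.** *Let $W,W'$ be good channels and $\Delta=\Delta(W,W')$.*

1. *The channel $\mathcal TW$ is good, and $\Delta(\mathcal TW,\mathcal TW')\le\Delta/2$.*
2. *$R(W)\le R(W')+O(n\Delta)$.*
3. *If $\Phi$ is positive, then $R(W)\le e^{O(d_1\Delta)}R(W')+nz^{d_1}$ for every integer $d_1\ge1$.*

*Proof.* Let $Q=PW$ and $Q'=PW'$. We first show that $\Delta(Q,Q')\le\Delta$. We have $2B_Q(\alpha,\beta)=\alpha+\beta-\|\alpha Q_1-\beta Q_2\|_1$ and
$$\alpha Q_1-\beta Q_2=\alpha'W_1-\beta'W_2,\qquad\alpha'=\alpha P_{11}-\beta P_{21},\quad\beta'=\beta P_{22}-\alpha P_{12}.$$
If $\alpha'\beta'\le0$, the norm does not depend on $W$. Otherwise $(B_Q-B_{Q'})(\alpha,\beta)=(B_W-B_{W'})(|\alpha'|,|\beta'|)$, and $\alpha'\beta'\le\alpha\beta$. This proves the claim.

For any channel $X$,
$$B_{Q\otimes X}(\alpha,\beta)=\sum_xB_Q\big(\alpha X_1(x),\beta X_2(x)\big).\tag{3}$$
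Since $Z$ is multiplicative, replacing $Q$ by $Q'$ in one coordinate at a time gives
$$B_{Q^d}(\alpha,\beta)-B_{Q'^d}(\alpha,\beta)\le dz^{d-1}\sqrt{\alpha\beta}\,\Delta.\tag{4}$$
As $\theta_u=O(\mu_u/(\bar wn))$, we have
$$\sum_d\sqrt{q_1(d)q_2(d)}\,(z^d+dz^{d-1})\le\sum_u\theta_u(1+\mu_u)e^{-(1-z)\mu_u}=O(1/\bar w)\le\frac12.$$
This bounds $Z(\mathcal TW)$, and together with (4) it proves item 1. Item 2 follows from (4) and
$$\sum_d\sqrt{N_1(d)N_2(d)}\,dz^{d-1}\le\sum_u\mu_ue^{-(1-z)\mu_u}=O(n).$$

If $\Phi$ is positive, then $Q_1'\ge p_*Q_2'$ and $Q_2'\ge p_*Q_1'$. For $\alpha/\beta\notin[p_*,1/p_*]$ this gives $B_{Q'}=\min\{\alpha,\beta\}\ge B_Q$. For other ratios it gives $B_{Q'}\ge p_*^{3/2}\sqrt{\alpha\beta}$. Hence $B_Q\le(1+O(\Delta))B_{Q'}$ everywhere, and (3) yields $B_{Q^d}\le e^{O(d\Delta)}B_{Q'^d}$. The terms of $R(W)$ with $d>d_1$ sum to at most $nz^{d_1}$. □

Let $I$ be the channel that reveals the class, and let $W^{(h)}=\mathcal T^hI$. Since $B_I=0$, Lemma 5 gives $\Delta(W^{(h)},W^{(h+1)})=0$ and $\Delta(W^{(h+1)},W^{(h)})\le2^{-h}$. So $R(W^{(h)})$ increases to a limit $R^*$, and
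$$R(W^{(h)})\le R^*\le R(W^{(h)})+O(n2^{-h}).\tag{5}$$

### 4.2 The algorithm

Set
$$D=L^2,\qquad m=L^9,\qquad\gamma=L^{-8},\qquad r=\lceil3\log_2L\rceil,\qquad\Gamma=\gamma\mathbb Z\cap[-L^3,L^3].$$
The algorithm splits $V$ into $m$ random *folds* $S_1,\dots,S_m$. It labels vertices with letters from the alphabet
$$\Sigma=\{1,2\}\times\{1,\dots,m\}\times\{0,\dots,D+1\}\times\Gamma,$$
which has size $L^{O(1)}$. Let $\chi(s)$ be 1 if the first coordinate of $s$ is 1, and 0 otherwise. Given $\tau:U\to\Sigma$ and $u\notin U$, the *word* $y(u)$ lists the labels of the neighbors of $u$ in $U$, in uniformly random order.

There are two subroutines. The second uses folds $F_0,\dots,F_r$ reserved by the main algorithm.

**Rough$(U)$.** Let $A$ be the adjacency matrix of $G[U]$, and let
$$M(A)=A-\frac{(A\mathbf1)(A\mathbf1)^t}{\mathbf1^tA\mathbf1}.$$
Apply Fact 3 to $M(A)$. Return $\sigma:U\to\{1,2\}$, where $\sigma(v)=1$ if and only if $(M(A)x')_v>0$.

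**Label$(J,h)$.**

- **L1.** Let $U=\bigcup_{j\in J}S_j$ and $\sigma=\mathrm{Rough}(U)$.
- **L2.** For each $j\in J$, label $S_j$ as follows. If $h=0$, set $\tau(u)=(\sigma(u),j,0,0)$. If $h>0$, call Label$(J\setminus\{j\},h-1)$ and use the labeling and functions it returns to set
$$\tau(u)=\begin{cases}(\sigma(u),j,|y(u)|,\ell(y(u)))&\text{if }|y(u)|\le D,\\(\sigma(u),j,D+1,\mathrm{guess}(y(u)))&\text{otherwise.}\end{cases}$$
- **L3.** Independently for each $u\in U$, replace $\tau(u)$ by a uniformly random letter with probability $\gamma$.
- **L4.** Form the words of the vertices of $F_h$ with respect to $\tau$. Let $\hat{\mathbf E}$ denote the exact average over the following experiment. Choose one of these words of length at least 3, with probability proportional to its length, and read the letters $s_1,s_2,s_3$ at three distinct random positions. Put $\nu_l=\hat{\mathbf E}[\chi(s_1)\cdots\chi(s_l)]$, and let $\hat a_1>\hat a_2$ be the roots of
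$$(\nu_2-\nu_1^2)x^2-(\nu_3-\nu_1\nu_2)x+\nu_1\nu_3-\nu_2^2.\tag{6}$$
Define
$$\hat g_1=\frac{\chi-\hat a_2}{\hat a_1-\hat a_2},\qquad\hat g_2=1-\hat g_1,\qquad\hat Q_i(s)=\frac{\hat{\mathbf E}[\hat g_i(s_1)\mathbf 1\{s_2=s\}]}{\hat{\mathbf E}[\hat g_i(s_1)]}.$$
- **L5.** Let $\ell(s)$ be $\ln(\hat Q_1(s)/\hat Q_2(s))$ rounded to the nearest multiple of $\gamma$. For a word $y$, let $\ell(y)$ be the sum of $\ell$ over its letters. Let $\mathrm{guess}(y)$ be 1 if the average of $\hat g_1$ over its letters exceeds $1/2$, and 2 otherwise. Return $\sigma$, $\tau$ and these functions.

For $\vartheta\in\Gamma$, let $\kappa_\vartheta(y)$ be 1 if $\ell(y)\ge\vartheta$, and 2 otherwise. Let $K=\lceil\sqrt{\ln L}\,\rceil$, let $T_K$ be the Chebyshev polynomial of degree $K$, and define $\pi_0,\dots,\pi_{K-1}$ by
$$\Pi(x)=\frac{2\big(1-T_K(1-x/(2K))\big)}{Kx}=\sum_{d<K}\pi_dx^d.$$

**Algorithm 6.**
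Input: a graph $G$, with degrees $d_v$ and average degree $\bar d$.
Output: a map $\hat\psi:V\to\{1,2\}$.

1. Put each vertex independently into a uniformly random fold. Compute $\sigma_0=\mathrm{Rough}(V)$. Perform Steps 2–6 for each fold $S$.
2. Let $F_0,\dots,F_r$ be the $r+1$ folds that follow $S$ in cyclic order, and let $J$ index the other $m-r-2$ folds. Call Label$(J,r)$ and form the words $y(u)$ for $u\in S$.
3. If $|y(u)|>D$, assign $u$ to class $\mathrm{guess}(y(u))$.
4. For each $1\le d\le D$, classify the vertices of $S$ with $|y(u)|=d$ by $\kappa_\vartheta$. Here $\vartheta\in\Gamma$ minimizes the sum of $\hat X_\vartheta(y(u))$ over these vertices, where
$$\hat X_\vartheta(y_1,\dots,y_d)=\sum_{i=1}^2\hat g_i(y_1)\sum_{s\in\Sigma}\hat Q_i(s)\,\mathbf 1\{\kappa_\vartheta(s,y_2,\dots,y_d)\ne i\}.$$
5. Let
$$\hat n_i(d)=\sum_{u\in S:\,|y(u)|=d}\hat g_i(y(u)_1)\quad(d\ge1),\qquad\hat n_i(0)=-\sum_{d=1}^{K-1}d!\,\pi_d\,\bar d^{-d}\,\hat n_i(d).$$
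If $y(u)$ is empty and $u$ is not isolated in $G$, assign $u$ to the class with the larger $\hat n_i(1)$. If $u$ is isolated, use $\hat n_i(0)$ instead.
6. Let $\sigma:U\to\{1,2\}$ be the map returned in Step 2. If the vertices with $\sigma(v)\ne\sigma_0(v)$ carry more than half of $\sum_{v\in U}d_v$, exchange the two classes on $S$.

Ties are broken by a fixed rule. If an operation is undefined, the algorithm outputs a constant map. There are at most $m^{r+2}=n^{o(1)}$ calls of Label, and $O(\ln n)$ bits of precision suffice. So the running time is polynomial.

We briefly explain the steps. The recursion in L2 gathers information from distance up to $r$. Deleting $S_j$ makes the labels that a vertex of $S_j$ sees independent of its own edges. A label records the length of a word separately from its likelihood ratio, so the algorithm need not know what a degree says about the class. Step L4 learns the meaning of each letter, and L3 makes every letter frequent enough for this to be accurate.

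Step 4 chooses a separate threshold for each degree. It uses the first letter of a word as an almost unbiased indicator of the class, and averages over a fresh letter in its place. This estimates the number of errors of $\kappa_\vartheta$ without knowledge of $\psi$. Step 5 extrapolates from small degrees to degree zero, and Step 6 makes the folds agree on the names of the classes.

The analysis consists of two theorems, which compare the algorithm and the benchmark with the same recursion.

**Theorem 7.** *W.o.p. there is a good channel $W$ with $\Delta(W,W^{(r)})=O(L^{-3})$ and $Z(PW)\le1-(1-\varepsilon)H$ such that the output of Algorithm 6 satisfies*
$$\mathrm{err}_k(\hat\psi)\le(1+o(1))R(W)+O(1/L)\min_iN_i(1)+L^{O(1)}.$$

**Theorem 8.** *We have $\mathrm{OPT}_k\ge R^*-o(n)$. If $\Phi$ is positive, then also $\mathrm{OPT}_k\ge(1-o(1))R^*-L^{O(1)}$.*

### 4.3 Proof of Theorem 1

Let $W$ be as in Theorem 7. If $\Phi$ is positive, item 3 of Lemma 5 with $d_1=D$ and (5) give $R(W)\le(1+o(1))R^*+1$. The term $d=1$ of $R(W)$ is at least $p_*\min_iN_i(1)$. Hence Theorems 7 and 8 imply item 1.

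For every $\Phi$, item 2 of Lemma 5 gives $R(W)\le R^*+o(n)$. With Theorems 7 and 8 this proves item 2.

For item 3, let $z_1=1-(1-\varepsilon)H$, so that $z_1\ge\varepsilon$. Both $R(W)$ and $\varepsilon\min_iN_i(1)$ are at most
$$\sum_d\sqrt{N_1(d)N_2(d)}\,z_1^d\le\prod_{i=1}^2\Big(\sum_dN_i(d)z_1^d\Big)^{1/2}=\prod_{i=1}^2\Big(\sum_{u\in V_i}e^{-(1-\varepsilon)H\mu_u}\Big)^{1/2}.\qquad\square$$

### 4.4 Proof of Theorem 7: The errors of the algorithm

By Fact 2 and (1), w.o.p. every fold $S$ satisfies the following for $i=1,2$ and $d\le D$:
$$\begin{gathered}|S|=\Theta(n/m),\qquad m\,\theta(S\cap V_i)=1\pm n^{-\Omega(1)},\\m\sum_{u\in S\cap V_i}\theta_u\mathrm{Po}(\mu_u;d)=q_i(d)\pm n^{-\Omega(1)},\\\sum_{u\in S\cap V_i}\mathrm{Po}(\mu_u;d)\le(1+1/L)N_i(d)/m+L^{O(1)}.\end{gathered}\tag{7}$$
We fix such folds. Put $\eta=\bar w^{-1/2}+1/L$. By A3, $\eta$ is smaller than any constant we need.

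**Lemma 9.** *Let $U$ be a union of at least $m/2$ folds. W.o.p., up to exchanging the class names, $\mathrm{Rough}(U)$ agrees with $\psi$ outside a set of $\theta$-weight $O(\eta)$. Moreover, $\sum_{v\in V}|d_v-\mu_v|=O(\eta\bar wn)$ w.o.p.*

*Proof.* Let $\bar A=(p_{uv})_{u,v\in U}$. For fixed sign vectors, $x^tAx'$ is a sum of independent terms bounded by 2, with total second moment $O(\bar wn)$. By Fact 2 it is within $O(n\sqrt{\bar w})$ of its mean with probability at least $1-e^{-2n}$. There are at most $4^n$ pairs $x,x'$, and the diagonal of $\bar A$ sums to $O(\bar wn^{1-\varepsilon})$. Thus $\|A-\bar A\|=O(\eta\bar wn)$ w.o.p. Taking $U=V$ gives the last assertion.

For non-zero non-negative vectors $a,b$, the matrices $aa^t/\|a\|_1$ and $bb^t/\|b\|_1$ differ by at most $3\|a-b\|_1$ in entrywise $\ell_1$-norm. Hence $\|M(A)-M(\bar A)\|\le4\|A-\bar A\|$.

Let $E$ be the $2\times2$ matrix of block sums of $\bar A$. Let $\xi_v=\pm\theta_v/\theta(U\cap V_{\psi(v)})$, with the plus sign on $V_1$. A direct calculation gives $M(\bar A)=\zeta\xi\xi^t$ with $\zeta=\det E/(\mathbf1^tE\mathbf1)$. By A1 and (7), $|\zeta|=\Theta(\bar wn)$. Since $\|\xi\|_1=2$, the vectors from Fact 3 satisfy $|\xi^tx|\,|\xi^tx'|\ge4c_0-O(\eta)$, so $|\xi^tx'|\ge c_0$. Furthermore,
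$$\|M(A)x'-\zeta(\xi^tx')\xi\|_1=O(\eta|\zeta|).$$
Each vertex $v$ at which these two vectors differ in sign contributes at least $c_0|\zeta|\theta_v$ to the left side. □

Now consider one call Label$(J,h)$, and put $t=|J|/m\ge1-(2r+2)/m$. The *channel of the call* is
$$W_i(s)=\frac{\theta(V_i\cap\tau^{-1}(s))}{\theta(V_i\cap U)},$$
where $\tau$ is the labeling after L3. Let $Q=PW$ and $a_i=\sum_sQ_i(s)\chi(s)$. By (1), w.o.p. Step L3 changes a set of $\theta$-weight $O(\gamma)$, and
$$W_i(s),\,Q_i(s)\ge\gamma/(2|\Sigma|)\qquad\text{for all }i,s.\tag{8}$$

By Lemma 9, the first coordinate of $\tau$ is correct, up to naming, outside a set of $\theta$-weight $O(\eta)$. Therefore $W$ is good and $|a_1-a_2|\ge|\lambda|/2$. Merging letters can only increase $Z$, so merging them according to their first coordinate shows that
$$Z(Q)\le1-H+O(\sqrt\eta)\le1-(1-\varepsilon)H.\tag{9}$$
We assume these properties below.

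Step L4 will give the name 1 to the class with the larger $a_i$. When discussing a single call we may assume by symmetry that $a_1>a_2$. Put $g_1=(\chi-a_2)/(a_1-a_2)$ and $g_2=1-g_1$. These functions are $O(1)$, and
$$\sum_sQ_j(s)g_i(s)=\mathbf 1\{i=j\}.\tag{10}$$

By induction on $h$, the labeling $\tau$ depends only on internal coins and on the graph induced on $U\cup F_0\cup\dots\cup F_{h-1}$. The rest of the output also uses the edges between $F_h$ and $U$. Call a vertex *fresh* if it lies outside $U\cup F_0\cup\dots\cup F_h$. Given $\tau$, the edges from $F_h$ to $U$ are independent and have their original probabilities. Given the whole output, the same holds for the edges from fresh vertices to $U$. Probabilities concerning words are conditional in this sense.

Call $u$ *light* if $\mu_u\le2D$. For light $u$ and all $d$,
$$\mathrm{Po}(t\mu_u;d)\le e^{(1-t)\mu_u}\mathrm{Po}(\mu_u;d)\le(1+O(L^{-6}))\mathrm{Po}(\mu_u;d).\tag{11}$$

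**Lemma 10.** *Each call has the following properties.*

1. *If $u\in V_i$ is fresh and light, $d\le D$ and $y\in\Sigma^d$, then*
$$\Pr[y(u)=y]=(1\pm n^{-\Omega(1)})\,\mathrm{Po}(t\mu_u;d)\,Q_i^d(y).$$
2. *W.o.p. $\hat g_i(s)=g_i(s)\pm n^{-\Omega(1)}$ and $\hat Q_i(s)=(1\pm n^{-\Omega(1)})Q_i(s)$ for all $i,s$.*
3. *W.o.p. every fresh $u$ with $|y(u)|\le D$ is light, and every fresh $u$ with $|y(u)|>D$ has $\mathrm{guess}(y(u))=\psi(u)$.*

*Proof.* For $u\in V_i\setminus U$, Lemma 4 and (7) give
$$\sum_{v\in\tau^{-1}(s)}p_{uv}=(1\pm n^{-\Omega(1)})\,t\mu_uQ_i(s).\tag{12}$$
Each term is $O(\mu_un^{-\varepsilon})$. By (8), equation (12) therefore remains true if any $D$ terms are omitted. Now
$$\Pr[y(u)=y]=\frac1{d!}\prod_{v\in U}(1-p_{uv})\sum_{v_1,\dots,v_d}\prod_{l=1}^d\frac{p_{uv_l}}{1-p_{uv_l}},$$
where the sum is over distinct vertices with $\tau(v_l)=y_l$. For light $u$, all $p_{uv}$ and $\sum_vp_{uv}^2$ are at most $n^{-\Omega(1)}$. Item 1 follows.

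For item 2, fix three letters $s_1,s_2,s_3$ and a vertex $u\in F_h\cap V_i$, not necessarily light. Let $Y=|y(u)|$. Let $X_u$ be the number of ordered triples of distinct neighbors in $U$ carrying these letters, divided by $(Y-1)(Y-2)$, with $X_u=0$ if $Y<3$. The probability of $(s_1,s_2,s_3)$ in L4 is proportional to $\sum_{u\in F_h}X_u$. Put
$$b(x)=\frac1{(x+1)(x+2)}=\int_0^1\xi(1-\xi)^x\,d\xi.$$
Then $\mathbf EX_u=\sum p_{uv_1}p_{uv_2}p_{uv_3}\mathbf E\,b(Y')$. The sum is over distinct vertices with the given letters, and $Y'$ counts the neighbors of $u$ in $U\setminus\{v_1,v_2,v_3\}$. Since $\mathbf E(1-\xi)^{Y'}\le e^{-\xi\mu_u/2}$,
$$0\le\mathbf E\,b(Y')-\mathbf E\,b(Y)\le O(\mu_un^{-\varepsilon})\int_0^1\xi^2e^{-\xi\mu_u/2}d\xi=O(n^{-\varepsilon})\,b(\mu_u).$$
Jensen's inequality gives $\mathbf E\,b(Y)\ge b(\mu_u)$, and the integral formula gives $\mathbf E\,b(Y)\le4/\mu_u^2$. Hence, by (12),
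$$\mathbf EX_u=(1\pm n^{-\Omega(1)})\,c_u\,Q_i(s_1)Q_i(s_2)Q_i(s_3),\qquad c_u=(t\mu_u)^3\,\mathbf E\,b(Y),$$
and $(\mu_u-3)/2\le c_u\le4\mu_u$. By (7) and A3, the $c_u$ sum to $\Theta(\bar wn/m)$ over each of $F_h\cap V_1$ and $F_h\cap V_2$.

W.o.p. $X_u\le Y\le2\mu_u+L^3$ for all $u$. As $X_u\le n$ always, truncation at this level changes the means by $n^{-\omega(1)}$. By A2 and Fact 2, $\sum_uX_u$ is w.o.p. within $\bar wn^{1-\Omega(1)}$ of its mean. So the law of the triple in L4 is within $n^{-\Omega(1)}$ of a mixture $\bar c_1Q_1^3+\bar c_2Q_2^3$ with $\bar c_1,\bar c_2=\Omega(1)$.

For the exact mixture, the polynomial (6) equals
$$\bar c_1\bar c_2(a_1-a_2)^2(x-a_1)(x-a_2),$$
and by (10) Step L4 returns exactly $g_i$ and $Q_i$. The leading coefficient, the gap between the roots and all denominators are $\Omega(1)$. Thus the actual errors are at most $n^{-\Omega(1)}$. By (8), the same holds for the relative errors of $\hat Q_i$.

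For item 3 we use Fact 2. If $\mu_u\le D/2$, then $|y(u)|\le D$ w.o.p. If $\mu_u>D/2$, then w.o.p. the length of $y(u)$ is $(1+o(1))\mu_u$, and $(a_{\psi(u)}+o(1))\mu_u$ of its letters have $\chi=1$. Both assertions follow. □

By item 2 and (8), a word $y$ of length $d\le D$ satisfies
$$\big|\ell(y)-\ln(Q_1^d(y)/Q_2^d(y))\big|\le D\gamma=L^{-6}$$
and $|\ell(y)|<L^3$. So the labels built from it belong to $\Sigma$. Comparing $\ell(y)$ with $\ln(\beta/\alpha)$ also shows that for all $\alpha,\beta\ge0$,
$$\min_{\vartheta\in\Gamma}\big[\alpha Q_1^d(\kappa_\vartheta=2)+\beta Q_2^d(\kappa_\vartheta=1)\big]\le(1+O(L^{-6}))\,B_{Q^d}(\alpha,\beta).\tag{13}$$

**Lemma 11.** *W.o.p. the channel $W$ of every call $\mathrm{Label}(J,h)$ satisfies $\Delta(W,W^{(h)})\le2^{-h}+O(L^{-3})$.*

*Proof.* Let $\Delta_h$ be the maximum of the left side over all calls at level $h$. Then $\Delta_0\le1$. Consider a call with $h\ge1$, and let $W^j$ be the channel of its subcall for $j\in J$. The vertices of $S_j$ are fresh for that subcall. By Lemma 10, (1), (7) and (11), w.o.p. for all $i$, $d\le D$ and $x\in\Gamma$,
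$$m\,\theta\{u\in S_j\cap V_i:|y(u)|=d,\ \ell(y(u))=x\}\le(1+O(L^{-6}))\,q_i(d)\,(PW^j)_i^d(\ell=x)+n^{-\Omega(1)}.$$

Given $\alpha,\beta$, we bound $B_W(\alpha,\beta)$ by exhibiting a rule that guesses the class from a label $(\cdot,j,d,x)$. For $d\le D$, use the threshold from (13) for the costs $\alpha q_1(d)$ and $\beta q_2(d)$. For $d=D+1$, use the recorded guess, which is correct by Lemma 10. The rule sees $j$, so it can allow for the class names used by each subcall. Step L3 adds $O(\gamma)(\alpha+\beta)$ to its cost. Therefore, for all $\alpha,\beta$ simultaneously,
$$B_W(\alpha,\beta)\le\frac1{|J|}\sum_{j\in J}B_{\mathcal TW^j}(\alpha,\beta)+O(L^{-6})(\alpha+\beta).$$
Since $B_W\le\min\{\alpha,\beta\}$, (2) lets us replace the last term by $O(L^{-3})\sqrt{\alpha\beta}$. Lemma 5 now gives $\Delta_h\le\Delta_{h-1}/2+O(L^{-3})$, with a constant independent of $h$. □

We turn to Steps 4 and 5. Fix a fold $S$ and the output of the call in Step 2. All vertices of $S$ are fresh. By Lemma 10, only light vertices take part in these two steps w.o.p., so we restrict their sums to light vertices. Put
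$$n_i(d)=\sum_{u\in S\cap V_i\text{ light}}\mathrm{Po}(t\mu_u;d),\qquad n_+(d)=n_1(d)+n_2(d).$$

**Lemma 12.** *W.o.p., for every $1\le d\le D$, Step 4 misclassifies at most $(1+O(1/L))B_{Q^d}(n_1(d),n_2(d))+L^{O(1)}$ vertices with words of length $d$.*

*Proof.* Let $f_i=n_i(d)Q_i^d$, $f=f_1+f_2$ and
$$\rho(\vartheta)=f_1(\kappa_\vartheta=2)+f_2(\kappa_\vartheta=1).$$
Let $\vartheta^*$ minimize $\rho$. Define $X_\vartheta$ like $\hat X_\vartheta$, but with $g_i,Q_i$ in place of their estimates. By (10), $\sum_yf(y)X_\vartheta(y)=\rho(\vartheta)$.

Fix $\vartheta$, and let $Y$ be the set of words on which $\kappa_\vartheta$ and $\kappa_{\vartheta^*}$ differ. On such a word one of the two rules errs, whatever the class. So $f(Y)\le\rho(\vartheta)+\rho(\vartheta^*)\le2\rho(\vartheta)$. Let $Y'$ consist of the words that agree with a word of $Y$ except possibly in the first letter. By (8),
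$$f(Y')\le(2|\Sigma|/\gamma)f(Y)\le L^{O(1)}\rho(\vartheta).$$

The functions $\hat X_\vartheta-\hat X_{\vartheta^*}$ and $X_\vartheta-X_{\vartheta^*}$ are $O(1)$, vanish outside $Y'$, and differ by at most $n^{-\Omega(1)}$. By Lemma 10, the sum of $(\hat X_\vartheta-\hat X_{\vartheta^*})(y(u))$ over the vertices with $|y(u)|=d$ has mean $\rho(\vartheta)-\rho(\vartheta^*)\pm n^{-\Omega(1)}\rho(\vartheta)$. Its terms are independent, with total second moment at most $L^{O(1)}\rho(\vartheta)$. By Fact 2, w.o.p. this sum is at least
$$(1-2/L)\rho(\vartheta)-\rho(\vartheta^*)-L^{O(1)}$$
for every $\vartheta\in\Gamma$. For the threshold chosen in Step 4 the sum is at most zero. That threshold therefore has $\rho(\vartheta)\le(1+O(1/L))\rho(\vartheta^*)+L^{O(1)}$.

By Lemma 10 and Fact 2, w.o.p. every rule $\kappa_\vartheta$ makes at most $(1+2/L)\rho(\vartheta)+L^{O(1)}$ errors. Now apply (13). □

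**Lemma 13.** *W.o.p. Step 5 misclassifies at most $O(1/L)\min_in_i(1)+L^{O(1)}$ non-isolated vertices. If $w_u\ge\varepsilon\bar w$ for all $u$, then w.o.p. it misclassifies at most $(1+o(1))\min_in_i(0)+L^{O(1)}$ isolated vertices.*

*Proof.* By Lemma 10, (10) and Fact 2, w.o.p.
$$|\hat n_i(d)-n_i(d)|\le O(n_+(d)/L)+L^{O(1)}\qquad(1\le d\le D).\tag{14}$$
Hence the class $i'$ rejected on the basis of $\hat n_i(1)$ has $n_{i'}(1)\le2\min_in_i(1)+L^{O(1)}$.

Let $S_i^0$ be the set of light vertices of $S\cap V_i$ with an empty word. Lemma 10 and Fact 2 give, w.o.p. for both $i$,
$$|S_i^0|\le(1+2/L)n_i(0)+L^{O(1)},\qquad\mu(S_i^0)\le2n_i(1)+L^{O(1)}.\tag{15}$$
The call in Step 2 and the words do not depend on the edges from $S$ to $V\setminus U$. By (7), the expected number of such edges that meet $S_i^0$ is $O(r/m)\mu(S_i^0)$. So w.o.p. at most $O(n_i(1)/L)+L^{O(1)}$ vertices of $S_i^0$ are non-isolated, for both $i$. Taking $i=i'$ proves the first assertion.

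For the second we use standard properties of $T_K$. We have $T_K(1)=1$, $T_K'(1)=K^2$ and $|T_K^{(j)}(1)|\le K^{2j}$. Also $|T_K(x)|\le1$ for $|x|\le1$, and $|T_K(x)|\le(2|x|)^K$ for $|x|\ge1$. These imply
$$\pi_0=1,\qquad d!\,|\pi_d|\le K^d,\qquad|\Pi(x)|\le\frac{4e^x}{Kx}\quad(x>0).$$
By Lemma 9, $\bar d=\Theta(\bar w)$ and $\bar d\ge1$. Put $x_u=t\mu_u$ and $\Xi=\sum_{u\in S}e^{-x_u(1-1/\bar d)}$. The lower bound on the weights gives $x_u/\bar d=\Omega(1)$. Therefore
$$-\sum_{d=1}^{K-1}d!\,\pi_d\,\bar d^{-d}n_i(d)=n_i(0)-\sum_{u\in S\cap V_i\text{ light}}e^{-x_u}\Pi(x_u/\bar d)=n_i(0)\pm O(\Xi/K).$$
Moreover, $\sum_d\bar d^{-d}n_+(d)\le\Xi$ and $K^K=L^{o(1)}$. By (14), replacing $n_i(d)$ by $\hat n_i(d)$ changes the left side by at most $o(\Xi)+L^{O(1)}$.

It remains to bound $\Xi$. Let $\Xi_0=\sum_{u\in S}e^{-x_u}\le n_+(0)+1$. Two applications of Jensen's inequality, followed by (7), give
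$$\Xi\le\Xi_0\Big(\frac{|S|}{\Xi_0}\Big)^{1/\bar d}\le\Xi_0\exp\Big(\frac{\mu(S)}{|S|\bar d}\Big)=O(\Xi_0).$$
Thus $|\hat n_i(0)-n_i(0)|\le o(n_+(0))+L^{O(1)}$. The class $i'$ rejected for isolated vertices therefore has $n_{i'}(0)\le(1+o(1))\min_in_i(0)+L^{O(1)}$. Now (15) completes the proof. □

**4.4.1 Proof of Theorem 7.** By (7) and (11),
$$n_i(d)\le(1+O(1/L))N_i(d)/m+L^{O(1)}\qquad(d\le D).$$
Step 3 makes no errors, by Lemma 10. Combine Lemmas 12 and 13 with the monotonicity, homogeneity and Lipschitz property of $B$. Up to the naming of the classes, the number of errors on vertices of $S$ of degree at least $k$ is then at most
$$\frac1m\Big((1+o(1))R(W)+O(1/L)\min_iN_i(1)\Big)+L^{O(1)},$$
where $W$ is the channel of the call in Step 2. This channel has the required properties by (9) and Lemma 11.

It remains to check the naming. We have $a_1-a_2=\lambda\sum_s\chi(s)(W_1(s)-W_2(s))$. So before Step 6, the fold names the classes as $\sigma$ does if $\lambda>0$, and oppositely if $\lambda<0$. By Lemma 9, the vertices on which $\sigma$ or $\sigma_0$ errs carry an $O(\eta)$ fraction of the total degree. Hence Step 6 exchanges the names exactly when $\sigma$ and $\sigma_0$ name the classes differently. Afterwards all folds use the same names. Sum over the folds, and let $W$ be the channel with the largest $R(W)$. □

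### 4.5 Proof of Theorem 8: The errors of an invariant procedure

We look for vertices of different classes whose neighborhoods have the same shape. Exchanging two such neighborhoods gives an isomorphic graph of almost the same probability. An invariant procedure therefore cannot tell which vertex is in which class.

Fix parameters $h,\Lambda,d_*$, and call $u$ *small* if $\mu_u\le\Lambda$. A *pattern* is an isomorphism class of finite rooted trees $T$ of height at most $h+1$ in which some non-root leaves are marked 1 or 2. All nodes at depth $h+1$ must be marked. The unmarked nodes are called *inner* and must have degree at most $d_*$. The root must have degree at least $k$.

A map $\varphi$ from the nodes of $T$ to $V$ is *admissible* if

- inner nodes go to small vertices,
- nodes marked $j$ go to $V_j$, and
- marked nodes at depth at most $h$ go to vertices that are not small.

It is an *occurrence* if it is also injective and, for every inner node $a$, the neighbors of $\varphi(a)$ in $G$ are exactly the images of the neighbors of $a$. A vertex is the root of occurrences of at most one pattern $T$, and in that case of exactly $|\mathrm{Aut}\,T|$ of them. We then say that it *has pattern* $T$. Put
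$$\mathrm{wt}(\varphi)=\prod_{ab\in E(T)}p_{\varphi(a)\varphi(b)}\prod_{a\text{ inner}}e^{-\mu_{\varphi(a)}},\qquad f_i(T)=\frac1{|\mathrm{Aut}\,T|}\sum_\varphi\mathrm{wt}(\varphi),$$
where the sum is over admissible maps that send the root to $V_i$.

These numbers come from a branching process whose types are the vertices. A node of type $u$ has a Poisson number of children with mean $\mu_u$. Each child independently has type $v$ with probability $P_{\psi(u)\psi(v)}\theta_v$. A child that is not small, or that lies at depth $h+1$, is marked with its class and has no children. Then $f_i(T)$ is the probability of producing $T$, summed over all small starting types in $V_i$.

We use two settings, each with a threshold $f_0$:

- **(I)** $h=0$, $\Lambda=2D$, $d_*=D$ and $f_0=L^3$.
- **(II)** $h,\Lambda,d_*$ are constants and $f_0=n/L$.

In setting (II), the asymptotic notation in the next lemma and its proof may depend on these constants.

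**Lemma 14.** *In both settings,*
$$\mathrm{OPT}_k\ge(1-o(1))\sum_T\max\{0,\ \min_if_i(T)-f_0\}-L.$$

*Proof.* Let $\hat\psi$ be the output of an invariant procedure. We first remove the minimization over names from the loss. Let $e_1,e_2$ be the numbers of errors, on vertices of degree at least $k$, under the two namings. Obtain $\tilde\psi$ from $\hat\psi$ by choosing naming $l$ with probability proportional to $\exp(-e_l/L)$. The expected number of errors of $\tilde\psi$ on these vertices is at most
$$\min\{e_1,e_2\}+|e_1-e_2|\exp(-|e_1-e_2|/L)\le\mathrm{err}_k(\hat\psi)+L.$$

Fix a pattern $T$ with $f_i=f_i(T)\ge f_0$ for $i=1,2$. Let $X_i$ be the number of vertices of $V_i$ with pattern $T$, and let $Y_i$ be the number of them that $\tilde\psi$ misclassifies. It suffices to show, uniformly in $T$, that
$$\mathbf EY_1+\mathbf EY_2\ge(1-o(1))\min\{f_1,f_2\}.\tag{16}$$

*Concentration.* Every edge at a small vertex has probability $O(\Lambda n^{-\varepsilon})$. So an injective admissible map is an occurrence with probability $(1+o(1))\mathrm{wt}(\varphi)$. Non-injective maps contribute $o(f_i)$ to $f_i$. Indeed, in setting (I), given the root and the pattern, the types of the leaves are independent, and a repetition has probability $O(D^2n^{-\varepsilon})$. In setting (II) the total contribution is $O(n^{1-\varepsilon})$. Hence $\mathbf EX_i=(1+o(1))f_i$.

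Call two injective admissible maps *separated* if neither sends an inner node into the image of the other. Two separated maps are both occurrences with probability $(1+o(1))\mathrm{wt}(\varphi)\mathrm{wt}(\varphi')$. If two occurrences are not separated, their roots are joined by a path of length at most $2h+1$ on which all degrees are at most $d_*$. So each vertex with pattern $T$ fails to be separated from at most $2D$ such vertices, itself included. It follows that
$$\mathbf EX_i^2\le(1+o(1))f_i^2+2D\,\mathbf EX_i,$$
and therefore
$$\mathbf E(X_i-f_i)^2=o(f_i^2).\tag{17}$$
Let $\mathcal S$ be the set of pairs $(u,v)\in V_1\times V_2$ that are roots of separated occurrences of $T$. Then $|\mathcal S|\ge X_1X_2-2DX_1$, so $\mathbf E|\mathcal S|\ge(1-o(1))f_1f_2$.

*Switching.* Let $\varphi,\varphi'$ be separated occurrences in $G$, with roots $u\in V_1$ and $v\in V_2$. Let $\pi$ exchange $\varphi(a)$ and $\varphi'(a)$ for every inner node $a$, and fix all other vertices. Then $\pi\varphi'$ and $\pi\varphi$ are separated occurrences in $\pi G$, again with roots $u$ and $v$. The map
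$$(G,\varphi,\varphi')\mapsto(\pi G,\pi\varphi',\pi\varphi)$$
is an involution on such triples.

The graphs $G$ and $\pi G$ differ only in the edges that join an inner node $a$ to a marked child $b$. Since $\varphi(b)$ and $\varphi'(b)$ are in the same class,
$$p_{\varphi(a)\varphi(b)}\,p_{\varphi'(a)\varphi'(b)}=p_{\varphi'(a)\varphi(b)}\,p_{\varphi(a)\varphi'(b)}.$$
Only $O(D)$ of the factors $1-p_{xy}$ change, and each is at least $1-n^{-\Omega(1)}$. Thus the probabilities of $G$ and $\pi G$ agree up to a factor $1+o(1)$.

By invariance, we may couple the outputs so that the output on $\pi G$ is $\hat\psi\circ\pi$. In both settings $\pi$ moves $O(1)$ vertices, so $e_1$ and $e_2$ change by $O(1)$. The probability of each naming therefore changes by a factor $1+o(1)$. Consequently,
$$\Pr[\tilde\psi(v)=2\mid\pi G]=(1+o(1))\Pr[\tilde\psi(u)=2\mid G].$$
Summing over all triples and dividing by $|\mathrm{Aut}\,T|^2$ gives
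$$\begin{aligned}\mathbf E\,|\{(u,v)\in\mathcal S:\tilde\psi(v)=2\}|&=(1+o(1))\,\mathbf E\,|\{(u,v)\in\mathcal S:\tilde\psi(u)=2\}|\\&\le(1+o(1))\,\mathbf E[Y_1X_2].\end{aligned}$$
At most $X_1Y_2$ pairs have $\tilde\psi(v)=1$. By $Y_i\le X_i$, (17) and the Cauchy–Schwarz inequality,
$$(1-o(1))f_1f_2\le\mathbf E[Y_1X_2]+\mathbf E[X_1Y_2]\le f_2\,\mathbf EY_1+f_1\,\mathbf EY_2+o(f_1f_2).$$
Dividing by $\max\{f_1,f_2\}$ proves (16). □

**4.5.1 Proof of Theorem 8.** Define $N_i'$ and $q_i'$ like $N_i$ and $q_i$, but summing over small vertices only. Define $\mathcal T'$ like $\mathcal T$ with $q_i'$ in place of $q_i$, and put the missing mass on a symbol that reveals the class. Let $W'=(\mathcal T')^hI$. In the branching process, the subtrees of the root's children are independent observations from $PW'$, and their order carries no information. Hence, for $d\ge k$ and without the degree restriction $d_*$,
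$$\sum_{T\text{ with root degree }d}\min_if_i(T)=B_{(PW')^d}\big(N_1'(d),N_2'(d)\big).\tag{18}$$

A Poisson variable with mean above $\Lambda$ is at most $\Lambda/2$ with probability at most $e^{-\Omega(\Lambda)}$. We use this for $d\le\Lambda/2$, and the bound $B_{(PW)^d}\le z^d\sqrt{\alpha\beta}$ for larger $d$. For every good $W$ we obtain
$$R(W)\le\sum_{k\le d\le\Lambda/2}B_{(PW)^d}\big(N_1'(d),N_2'(d)\big)+O(ne^{-\Omega(\Lambda)})\tag{19}$$
and
$$0\le B_{\mathcal TW}(\alpha,\beta)-B_{\mathcal T'W}(\alpha,\beta)\le O(e^{-\Omega(\Lambda)})(\alpha+\beta).$$
So $\mathcal T'W$ is good, and $\Delta(\mathcal TW,\mathcal T'W)=O(e^{-\Omega(\Lambda)})$ by (2). Lemma 5 and the triangle inequality now give $\Delta(W^{(h)},W')=O(e^{-\Omega(\Lambda)})$, uniformly in $h$. With (5) and item 2 of Lemma 5,
$$R(W')\ge R^*-O\big(n(2^{-h}+e^{-\Omega(\Lambda)})\big).\tag{20}$$

Consider setting (II). There are boundedly many patterns, so subtracting $f_0$ in Lemma 14 costs $o(n)$. All offspring means are at most $\Lambda$. Hence, for fixed $h$ and $\Lambda$, the probability that the branching process violates the degree restriction tends to zero uniformly as $d_*\to\infty$. Choose $h$ and $\Lambda$ large, then $d_*$ large, and let $n\to\infty$. Lemma 14 and (18)–(20) give
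$$\mathrm{OPT}_k\ge R^*-o(n).\tag{21}$$

In setting (I) we have $W'=I$, and there are at most $(D+1)^2$ patterns. Lemma 14, (18) and (19) give
$$\mathrm{OPT}_k\ge(1-o(1))R(I)-L^{O(1)}.\tag{22}$$

Finally, let $\Phi$ be positive and put $\rho=R^*/n\in(0,1/2]$. We show that $R(I)$ is close to $R^*$ when $\rho$ is small. Let $Q=PW^{(h)}$ and $d_1=\lceil2\ln\rho/\ln z\rceil=O(\ln(1/\rho))$. By A3,
$$q_i(d)=\frac{(d+1)N_i(d+1)}{\mu(V_i)}\le\frac{(d+1)N_i(d+1)}n.$$
Also $B_Q(\alpha,\beta)\ge p_*\min\{\alpha,\beta\}$, so (3) gives $B_{Q^{d+1}}\ge p_*B_{Q^d}$. Splitting the sum at $d_1$, we get
$$B_{W^{(h+1)}}(1,1)=\sum_dB_{Q^d}\big(q_1(d),q_2(d)\big)\le\frac{d_1}{p_*n}R(W^{(h)})+z^{d_1}=O(\rho\ln(1/\rho)).$$
Every channel satisfies $B_W(\alpha,\beta)\le(\alpha+\beta)B_W(1,1)$. So (2) yields $\Delta(W^{(h+1)},I)=O(\sqrt{\rho\ln(1/\rho)})$. Item 3 of Lemma 5 then gives
$$R(W^{(h+1)})\le\exp(O(\rho^{1/3}))R(I)+n\rho^2.$$
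Letting $h\to\infty$, we conclude that
$$R(I)\ge(1-O(\rho^{1/3}))R^*.\tag{23}$$

Fix $\rho_0>0$. If $\rho\ge\rho_0$, then (21) gives $\mathrm{OPT}_k\ge(1-o(1))R^*$. If $\rho<\rho_0$, then (22) and (23) give
$$\mathrm{OPT}_k\ge(1-O(\rho_0^{1/3})-o(1))R^*-L^{O(1)}.$$
Since $\rho_0$ is arbitrary, the theorem follows. □

## References

1. Abbe, E., Cornacchia, E., Gu, Y., Polyanskiy, Y.: Stochastic block model entropy and broadcasting on trees with survey. Proc. 34th COLT (2021).
2. Abbe, E., Sandon, C.: Recovering communities in the general stochastic block model without knowing the parameters. Proc. NIPS (2015).
3. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. **35** (2006) 787–803.
4. Arts, L.: A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793 (2026).
5. Blischke, W.R.: Moment estimators for the parameters of a mixture of two binomial distributions. Ann. Math. Statist. **33** (1962) 444–454.
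6. Chaudhuri, K., Chung, F., Tsiatas, A.: Spectral clustering of graphs with general degrees in the extended planted partition model. Proc. 25th COLT (2012) 35.1–35.23.
7. Chen, Y., Li, X., Xu, J.: Convexified modularity maximization for degree-corrected stochastic block models. Ann. Statist. **46** (2018) 1573–1602.
8. Coja-Oghlan, A., Lanka, A.: Partitioning random graphs with general degree distributions. Proc. 5th IFIP TCS (2008) 127–141. Journal version: Finding planted partitions in random graphs with general degree distributions. SIAM J. Discrete Math. **23** (2009) 1682–1714.
9. Dasgupta, A., Hopcroft, J.E., McSherry, F.: Spectral analysis of random graphs with skewed degree distributions. Proc. 45th FOCS (2004) 602–610.
10. Gao, C., Ma, Z., Zhang, A.Y., Zhou, H.H.: Community detection in degree-corrected block models. Ann. Statist. **46** (2018) 2153–2185.
11. Good, I.J., Toulmin, G.H.: The number of new species, and the increase in population coverage, when a sample is increased. Biometrika **43** (1956) 45–63.
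12. Greenshtein, E., Ritov, Y.: Asymptotic efficiency of simple decisions for the compound decision problem. IMS Lecture Notes Monogr. Ser. **57** (2009) 266–275.
13. Guédon, O., Vershynin, R.: Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Related Fields **165** (2016) 1025–1049.
14. Gulikers, L., Lelarge, M., Massoulié, L.: An impossibility result for reconstruction in the degree-corrected stochastic block model. Ann. Appl. Probab. **28** (2018) 3002–3027.
15. Karrer, B., Newman, M.E.J.: Stochastic blockmodels and community structure in networks. Phys. Rev. E **83** (2011) 016107.
16. Liu, B., Wang, J., Yue, M.-C.: Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376 (2026).
17. Mossel, E., Neeman, J., Sly, A.: Belief propagation, robust reconstruction and optimal recovery of block models. Ann. Appl. Probab. **26** (2016) 2211–2256.
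18. Mossel, E., Xu, J.: Density evolution in the degree-correlated stochastic block model. Proc. 29th COLT (2016).
19. Orlitsky, A., Suresh, A.T.: Competitive distribution estimation: why is Good–Turing good. Proc. NIPS (2015).
20. Robbins, H.: Asymptotically subminimax solutions of compound statistical decision problems. Proc. 2nd Berkeley Symposium on Mathematical Statistics and Probability (1951).
21. Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. **47** (2019) 857–883.
22. Yu, Q., Polyanskiy, Y.: Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242 (2022).
23. Zhou, Z.: Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531 (2026).
24. Zhou, Z., Li, P.: Rate optimal Chernoff bound and application to community detection in the stochastic block models. Electron. J. Stat. **14** (2020) 1302–1347.
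25. Zhu, Y., Yan, X., Moore, C.: Oriented and degree-generated block models: generating and inferring communities with inhomogeneous degree distributions. arXiv:1205.7009 (2012).
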